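# Optimal Frame Transmission for General Prediction Structures, with Near-Linear Complexity for Bounded GOP Size, Bit Rate, and Integer Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection and scheduling of video frames on a link of limited capacity is studied, with the total quality of the frames decoded on time as the objective. Mehdian and Liang gave an $O(N^2)$ scheme for $N$ frames and two tree-like classes of prediction structures. Here the problem is solved exactly for every acyclic structure, at a cost governed by the number of cliques in a conflict graph. With a constant frame rate, the cost is quadratic for the two classes, and also for their extensions to a fixed number of layers of bounded depth.

The cost is then reduced to $N\operatorname{polylog}N$ under three conditions: the groups of pictures (GOPs) have bounded size and dependencies stay within adjacent GOPs; the total transmission time and the last deadline are $O(N)$ timeslots; and the qualities are bounded integers. If either of the last two conditions is relaxed to a polynomial bound, the cost is $N^{1.835}\operatorname{polylog}N$, and finding the optimum for all initial delays becomes as hard as max-plus convolution. For the two original classes with GOPs of any size, $O(N^{1.924})$ time suffices if the total transmission time is $O(N)$ and the qualities are polynomially bounded integers.

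## I. Introduction

When a link cannot carry a whole video in time, the sender must decide which frames to omit and how to order the rest. Predictive coding [2] couples these decisions. A frame is useless without its references, and a reference may be worth sending after its own display time.

Mehdian and Liang [1] formulated this problem for a pre-recorded video. They treated two classes of prediction structures, called Sequential and Isomorphically Ordered (SIO) and quasi-SIO, by dynamic programming along a single universal order of the frames. Their running time is $O(N\widehat T)$, where $\widehat T$ is the last deadline. This is $O(N^2)$ at a constant frame rate. They left the joint optimization of several spatial layers unresolved.

This paper enlarges the class of structures and lowers the running time. Below, $P$ is the time needed to send the whole video, $q_{\max}$ is the largest frame quality, and $\tilde O$ hides polylogarithmic factors.

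*First*, we solve the problem for every acyclic structure (Theorem 1). The cost depends on the number of cliques in a conflict graph, which can be exponential in general. That number is at most $2N$ for the classes of [1], and it is $O(N)$ for a fixed number of jointly optimized layers of bounded depth. The algorithm also handles quasi-SIO instances on which the universal order misses the optimum.

*Second*, for GOPs of bounded size, with arbitrary dependencies confined to adjacent GOPs, we obtain an exact $\tilde O(q_{\max}(P+\widehat T))$ algorithm for integer qualities (Theorem 2). This is near-linear in $N$ when the frame rate is constant, the link carries a constant fraction of the bit rate, and qualities have fixed range and precision. The key fact is that the optimal reward is nearly concave in the start time, despite the deadlines and dependencies.

*Third*, we determine what remains possible when these conditions are relaxed, for polynomially bounded integer inputs. With bounded GOP size, either $P+\widehat T=O(N)$ or $q_{\max}=O(1)$ alone gives $\tilde O(N^{1.835})$ time (Theorem 2). In both cases, computing the optimum for all initial delays has the same exponent as max-plus convolution (Theorem 4). For quasi-SIO videos with GOPs of any size, we obtain $O(P^{1.924})$ time (Theorem 3).

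Section II reviews earlier work, and Section III gives the model. Section IV describes optimal schedules. Sections V to VII present the algorithms, Section VIII gives the converse, and Section IX concludes. Proofs are collected in the appendices.

## II. Related Work

The relevant literature comes from machine scheduling and from video streaming.

### A. Classical Deterministic Scheduling

The problem is equivalent to minimizing the weighted number of tardy jobs on one machine under precedence constraints. Lawler and Moore [3] gave the standard dynamic program for independent jobs. They also used the rule that a job inherits the deadlines of its successors, which underlies our Lemma 1. With precedence constraints, the problem is NP-hard even for chains of unit jobs [4], so some structural parameter is needed. With a common deadline, it contains the tree knapsack problem [5].

Dynamic programming over antichains is a standard method [6], [7], and the overlap of time windows is a known parameter [8]. Our conflict graph combines the two ideas. Counting all antichains would be too expensive, since the I-frames alone form an antichain with one frame per GOP.

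Faster algorithms for independent jobs appear in [9], [10], the former by max-plus convolution. Cygan et al. [11] related knapsack and tree problems to this convolution, which Alman and Vassilevska Williams [14] recently computed in truly subquadratic time. Near-concavity was exploited for ordinary knapsack by Bateni et al. [12] and by Bringmann and Cassis [13], whose convolution routine we use. Their near-concavity comes from the fractional greedy solution for independent items. We need a different argument.

Algorithm 1 below convolves away from a boundary and recurses near it. This pattern is known from lattice-path counting and stencil computation [16].

### B. Scheduling for Scalable Video Streaming

Chou and Miao [17] modelled dependent media units by an acyclic graph. Fu and van der Schaar [18] studied a Markov decision formulation whose state records which expired reference packets were delivered. This is related to our states in Section V. Trellis searches with pruning have been used for multiview video [19]. These works address different streaming models. For the present model, we know of no improvement on [1].

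## III. Prediction Structure and Problem Statement

### A. Prediction Structure

The frames are $1,\dots,N$ in display order. Their dependencies form a directed acyclic graph $G$, and $|G|$ denotes its number of nodes plus edges. We write $x\preceq y$ if $x=y$ or $x$ is an ancestor of $y$. As in [1], incomparable frames are called *irrelevant*.

The *closure* $\overline A$ of a set $A$ consists of $A$ and all its ancestors. We write $A_{\le l}=A\cap\{1,\dots,l\}$. The *span* $[\mathrm{lo}(x),\mathrm{hi}(x)]$ of $x$ is the smallest interval containing every $y\succeq x$. The span of a frame contains the spans of its descendants.

In the following definitions, the frames are partitioned into consecutive intervals $V_1,\dots,V_n$, the GOPs.

**Definition 1** (restated from [1]). Suppose that each frame has at most two parents. The structure is *SIO* if two conditions hold:

- Its ancestor relation is that of a forest with one tree on each $V_i$, rooted at the first frame $I_i$ of $V_i$.
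- Siblings in this forest have disjoint spans.

It is *quasi-SIO* if it becomes SIO when all edges from $I_{i+1}$ to $V_i\setminus\{I_i\}$ are deleted, for every $i$. The *depth* $\eta$ is the largest number of frames on a root-to-leaf path of the forest.

**Definition 2.** An *$L$-layer structure* consists of $L$ copies of a quasi-SIO structure $G_0$. Its frames $(v,\lambda)$ are ordered by picture $v$ and then by layer $\lambda$. Any further edges $(u,\lambda)\to(v,\lambda')$ with $u\preceq v$ in $G_0$ are allowed, provided the graph stays acyclic. Its depth is that of $G_0$.

**Definition 3.** A structure is *local* if every span lies within at most two consecutive GOPs.

Quasi-SIO structures are local. So are $L$-layer structures, with each GOP comprising all layers of its pictures. A local structure need not resemble a tree.

### B. Quality Optimization under Limited Link Capacity

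Frame $l$ takes an integer number $p_l\ge1$ of timeslots to send, which we call its size. It has quality $q_l\ge0$ and an integer deadline $d_l$, where $0\le d_1\le\dots\le d_N=\widehat T$. Sums over a set are written $p(A)$ and $q(A)$.

By [1, Theorem 1], it suffices to send frames one at a time and without gaps. A frame $l$ is *successful* if it and all its ancestors have arrived by $d_l$. Unsuccessful frames may be sent. The reward of a schedule is the total quality of its successful frames.

Let $z^*(t)$ be the largest reward when transmission starts at time $t$. The *Scheduling Problem* asks for a schedule attaining $z^*(0)$. Starting later is equivalent to shortening the initial playback delay, so we call the function $z^*$ on $[0,d_1]$ the *delay profile*.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $P$, $\widehat T$ | Total size and last deadline |
| $\overline A$ | $A$ together with its ancestors |
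| $\mathcal L_\rho$ | Frames whose span contains $\rho$ |
| $K$, $\omega$ | Number and largest size of cliques in the conflict graph |
| $V_{ij}$ | $V_{i+1}\cup\dots\cup V_j$ |
| $B_i$ | Frames whose span meets both $V_i$ and $V_{i+1}$ |
| $\alpha$ | An exponent for max-plus convolution |

### C. Max-Plus Convolution

The max-plus convolution of arrays $f$ and $f'$ is $k\mapsto\max_u\{f(u)+f'(k-u)\}$. An integer array $f$ is *$\Delta$-near concave* if some concave $\bar f$ satisfies $\bar f-\Delta\le f\le\bar f$. We use two known results.

**Fact 1** ([13, Theorem 3 and Corollary 11]). For $\Delta\ge1$, two $\Delta$-near concave integer arrays of length at most $m$ can be convolved in $\tilde O(m\Delta)$ time. The hidden factor is polylogarithmic in $m$ and the largest absolute entry.

**Fact 2** ([14]). There is a constant $\alpha\in(1,2)$ such that two arrays of length $m$, with integer entries of absolute value $m^{O(1)}$, can be convolved in $O(m^\alpha)$ time. The exponent $1.834$ recorded in [15, Lemma 3.9] allows $\alpha=1.835$.

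Arithmetic operations have unit cost. In Sections VI to VIII, all inputs are integers bounded by a fixed polynomial in $N$, and $q_{\max}\ge1$.

## IV. Properties of an Optimal Schedule

### A. Canonical Sequences

Call a set $A$ *feasible from $t$* if

$$t+p(\overline{A_{\le l}})\le d_l\qquad\text{for all }l\in A.\tag{1}$$

For $x\in\overline A$, let $e(x)=\min\{y\in A:x\preceq y\}$. The *canonical sequence* of $A$ lists $\overline A$ by increasing $e(x)$. Ties follow a fixed topological order that begins with the parentless frames in display order.

**Lemma 1.** The successful frames of any schedule starting at $t$ form a set feasible from $t$. Conversely, if $A$ is feasible from $t$, its canonical sequence sends ancestors first and makes every frame of $A$ successful.

*Proof.* See Appendix A.

Thus $z^*(t)$ is the largest quality of a set feasible from $t$.

### B. The Conflict Graph

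The frames in $\mathcal L_\rho=\{x:\mathrm{lo}(x)\le\rho\le\mathrm{hi}(x)\}$ are said to be *live at $\rho$*. This set is closed under taking ancestors.

**Definition 4.** The *conflict graph* joins two frames if they are irrelevant and their spans intersect. Let $K$ be its number of nonempty cliques, and let $\omega$ be the size of the largest.

Pairwise intersecting intervals have a common point. Hence a clique is a set of pairwise irrelevant frames that are live at a common index.

**Lemma 2.**

1. A quasi-SIO structure has $\omega\le2$ and $K\le2N$.
2. An $L$-layer structure of depth $\eta$ has $\omega\le2L$ and $K\le(2\eta+2)^LN$.
3. A local structure with GOPs of at most $g$ frames has $\omega\le3g$ and $K\le8^gN$.

*Proof.* See Appendix A.

### C. A Limitation of the Universal Sequence

The canonical order of two conflicting frames can depend on which other frames are selected. Consider four frames, where 1 and 4 are I-frames, frame 2 is predicted from 1 and 4, and frame 3 is predicted from 1. This structure is quasi-SIO, and its universal sequence in the sense of [1] is $(1,4,2,3)$.

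Take $d_l=l$, $q_l=1$, and sizes $(1,1,2,1)$. The sequence $(1,3,4)$ earns 3. Frame 2 can never be successful, and frame 3 cannot be successful if 4 precedes it. Every subsequence of $(1,4,2,3)$ therefore earns at most 2.

Hence [1, Theorem 4] does not hold for every quasi-SIO structure. The example is not dyadic and does not affect the SIO result. Our proofs do not use that theorem.

## V. Optimal Schedule for General Structures

We replace the universal sequence by a graph whose paths include all canonical sequences.

### A. The State Graph

A *state* is a pair $(\rho,S)$ with two properties:

- $S\subseteq\mathcal L_\rho$ and $S=\overline S$.
- Some frame $z$ with $\mathrm{lo}(z)=\rho$ has all its parents in $S$. We call $z$ an *anchor*.

The set $S$ records the live frames already sent. The initial state is $(1,\emptyset)$, anchored by any parentless $z\preceq1$. There are two kinds of arcs.

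- *Send.* If $x\in\mathcal L_\rho\setminus S$ has all its parents in $S$, an arc sending $x$ leads to $(\rho,S\cup\{x\})$.
- *Advance.* Let $\rho'$ be the least value $\mathrm{lo}(z)>\rho$ among frames $z$ whose parents all lie in $S$. If $\rho'$ exists, an arc leads to $(\rho',S\cap\mathcal L_{\rho'})$.

An advance leads to a state because the parents of $z$ are live at $\mathrm{lo}(z)$. The graph is acyclic, since each arc increases $\rho$, or keeps $\rho$ and enlarges $S$.

**Lemma 3.**

1. There are at most $(\omega+1)K$ states, each with at most $\omega+1$ outgoing arcs.
2. A path from the initial state sends distinct frames, each after its ancestors.
3. Every canonical sequence is sent by some such path.

*Proof.* See Appendix B.

### B. Computation of Optimal Schedule

Let $f(\sigma,t)$ be the best further reward from state $\sigma$ at time $t$. It is zero for $t>\widehat T$. Otherwise,

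$$f(\sigma,t)=\max\begin{cases}0,\\ f(\sigma',t),&\sigma\to\sigma'\text{ is an advance},\\ q_x\mathbf 1[t+p_x\le d_x]+f(\sigma',t+p_x),&\sigma\to\sigma'\text{ sends }x.\end{cases}\tag{2}$$

**Theorem 1.** For every acyclic prediction structure, an optimal schedule and the delay profile can be computed in $O(\omega^2K(|G|+\widehat T))$ time.

*Proof.* See Appendix B.

Together with Lemma 2, this gives the following.

**Corollary 1.** Suppose that $|G|+\widehat T=O(N)$. The Scheduling Problem is solvable in $O(N^2)$ time for quasi-SIO structures and for local structures of bounded GOP size. For fixed $L$, it is solvable in $O(\eta^LN^2)$ time for $L$-layer structures of depth $\eta$.

## VI. Optimal Schedule for the Local Class

In this section the structure is local and every GOP has at most $g$ frames. Put $Q=gq_{\max}$, which bounds the quality of a GOP.

### A. Value Functions at GOP Boundaries

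Let $V_{ij}$ and $B_i$ be as in Table I, with $B_0=B_n=\emptyset$. By locality, the sets $B_i$ are pairwise disjoint. Let $T_i$ be the first deadline in $V_{i+1}$, with $T_n=\widehat T$, and let $P_{ij}=p(\overline{V_{ij}})$.

For $s\subseteq B_i$, call $A\subseteq V_{in}$ *feasible from $(s,t)$* if

$$t+p(\overline{A_{\le l}}\setminus s)\le d_l\qquad\text{for all }l\in A.$$

Here $s$ represents frames already delivered. For $0\le t\le T_i$, let $h_i(s,t)$ be the largest quality of such a set. For $t>T_i$, put $h_i(s,t)=-\infty$. Then $z^*(t)=h_0(\emptyset,t)$ on $[0,d_1]$, and $h_n(\emptyset,\cdot)=0$ on $[0,\widehat T]$.

Each $h_i$ is nonincreasing in $t$. For $i\le j$ and $t\le T_i$,

$$h_j(\emptyset,t)\le h_i(\emptyset,t)\le h_i(s,t)\le h_i(\emptyset,t)+Q.\tag{3}$$

The first two inequalities follow from inclusion of the feasible families. For the last, delete $V_{i+1}$ from a feasible set. The closure of what remains avoids $B_i$.

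For $i<j$, $A\subseteq V_{ij}$ and $s'\subseteq B_j$, put

$$c(A;s,s')=p\big((\overline A\cup s')\setminus s\big).$$

The *kernel* of this block ignores deadlines. For $p(s')\le u\le P_{ij}$, it is

$$k_{ij}(s,s',u)=\max\{q(A):A\subseteq V_{ij},\ c(A;s,s')\le u\}.$$

**Lemma 4.** For $i<j$ and $0\le t\le T_i$,

$$h_i(s,t)=\max_{A,\,s'}\big\{q(A)+h_j(s',t+c(A;s,s'))\big\},\tag{4}$$

where $s'\subseteq B_j$, and $A\subseteq V_{ij}$ is feasible from $(s,t)$. For $i<m<j$,

$$k_{ij}(s,s'',u)=\max_{s'\subseteq B_m}\ \max_{u_1+u_2=u}\big\{k_{im}(s,s',u_1)+k_{mj}(s',s'',u_2)\big\}.\tag{5}$$

*Proof.* See Appendix C.

For early start times, the deadlines inside a block can be ignored. Call $t\in[0,T_i]$ *safe* for $(i,j)$ if

$$t+P_{ij}\le T_i\qquad\text{or}\qquad h_j(\emptyset,t)>h_j(\emptyset,T_i)+(j-i+1)Q.$$

Under the first condition, the whole block can be sent by $T_i$. Under the second, running past $T_i$ loses more than the block can earn. The time $T_i$ is never safe.

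**Lemma 5.** If $t$ is safe for $(i,j)$, then

$$h_i(s,t)=\max_{s',\,u}\big\{k_{ij}(s,s',u)+h_j(s',t+u)\big\}.\tag{6}$$

*Proof.* See Appendix C.

For fixed boundary sets, (5) is a max-plus convolution, and so is (6) after one array is reversed. The next lemma allows both to be evaluated by Fact 1.

**Lemma 6.** Each function $h_i(s,\cdot)$ on $[0,T_i]$, and each kernel $k_{ij}(s,s',\cdot)$, is $4Q$-near concave.

*Proof.* See Appendix D.

The error $4Q$ does not grow with the number of GOPs or with the frame sizes.

### B. Computation of Optimal Schedule

First compute the kernels of a balanced binary hierarchy of blocks, by enumeration for single GOPs and by (5) for larger blocks. Then call $\mathrm{Solve}(0,n,0)$.

> **Algorithm 1:** $\mathrm{Solve}(i,j,a)$, where $0\le a\le T_i$
>
> *Input:* $h_j$ on $[a,T_j]$. *Output:* $h_i$ on $[a,T_i]$.
>
> 1. If $j=i+1$, evaluate (4) by enumeration and return.
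> 2. Let $a'$ be the first unsafe time in $[a,T_i]$, and let $m=\lfloor(i+j)/2\rfloor$.
> 3. Call $\mathrm{Solve}(m,j,a')$ and then $\mathrm{Solve}(i,m,a')$. This gives $h_i$ on $[a',T_i]$.
> 4. Obtain $h_i$ on $[a,a')$ from (6).

The recursive calls see only a short range of times and a short range of values. To state this, put $y_i=h_i(\emptyset,T_i)$ and

$$X_{ij}=T_j-T_i+P_{ij},\qquad Y_{ij}=y_i-y_j+2(j-i+1)Q+1.$$

**Lemma 7.** In Step 3, the interval $[a',T_j]$ contains at most $X_{ij}$ integers. All values $h_r(s,t)$ with $i\le r\le j$ and $a'\le t\le T_r$ lie in one interval of $Y_{ij}$ integers. Over the blocks at any one depth of the hierarchy,

$$\sum X_{ij}\le\widehat T+2P,\qquad\sum Y_{ij}=O(nQ).$$

*Proof.* See Appendix E.

**Theorem 2.** Consider local structures of bounded GOP size with polynomially bounded integer inputs. An optimal schedule and the delay profile can be computed within each of the following times:

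- (a) $\tilde O\big(q_{\max}(P+\widehat T)\big)$;
- (b) $\tilde O\big((P+\widehat T)^\alpha\big)$;
- (c) $\tilde O\big((Nq_{\max})^\alpha\big)$, with the profile given as a list of steps.

In particular, $\tilde O(N)$ time suffices if $P+\widehat T=O(N)$ and $q_{\max}=O(1)$.

*Proof.* See Appendix E.

Bound (c) has no polynomial dependence on the number of timeslots, so sizes may be measured in bits without rounding.

## VII. Optimal Schedule for the Quasi-SIO Class with Long GOPs

We now allow quasi-SIO videos with GOPs of any size. A single GOP may contain the whole video, so we must cut inside the trees.

### A. The Trellis and Its Portals

Let $\mathcal D_i$ be the set of descendants of $I_{i+1}$ in $V_i$. Put $\mathcal D_n=\emptyset$ and $p_{I_{n+1}}=0$.

Order the trees of the forest by GOP, and order siblings by their spans. Replace each frame $x$ by a chain of $p_x$ *units*, attaching its children to the last unit. Number the units $1,\dots,P$ in pre-order, and add a parentless position $P+1$. Let $\mathrm{nx}(u)$ be the first position after the subtree of $u$.

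The *trellis* has vertices $(u,\chi)$ with $\chi\in\{0,1\}$. The flag $\chi=1$ means that the next I-frame has been sent early. A *clock* starts at zero and counts the send arcs traversed. There are three kinds of arcs.

- *Send:* $(u,\chi)\to(u+1,\chi')$, where $\chi'=0$ if $u$ belongs to an I-frame and $\chi'=\chi$ otherwise.
- *Skip:* $(u,\chi)\to(\mathrm{nx}(u),\chi)$, if $u$ is the first unit of a frame. This is forbidden for an I-frame when $\chi=1$.
- *Switch:* $(u,0)\to(u,1)$, if $u$ is the first unit of a non-I-frame.

The send arc leaving the last unit of $x\in V_i$ has *threshold* $d_x-\chi'p_{I_{i+1}}$. It pays $q_x$ if the clock after the arc is at most this threshold, unless $x\in\mathcal D_i$ and $\chi'=0$. No other arc pays.

**Lemma 8.** The largest total payment of a path from $(1,0)$ to position $P+1$ is $z^*(0)$. A best path determines an optimal schedule.

*Proof.* See Appendix F.

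For $1\le b\le P$, divide the positions into $O(P/b)$ consecutive *segments* of at most $b$ positions, with $1$ and $P+1$ as singletons. The *portal* of a segment is its last position that has no parent in the segment. Two distinct segments are *linked* if an arc leads from one to the other.

**Lemma 9.** A path from position $1$ to position $P+1$ passes through the portal of every segment it visits. There are $O(P/b)$ linked pairs.

*Proof.* See Appendix F.

### B. Computation of Optimal Schedule

It suffices to compute values at portals. Between two linked portals there are only $O(b)$ thresholds, and away from them the transition is a convolution.

**Theorem 3.** For SIO and quasi-SIO videos with GOPs of any size and polynomially bounded integer inputs, an optimal schedule can be computed in $O(P^{1+2/(4-\alpha)})$ time. With $\alpha=1.835$, this is $O(P^{1.924})$.

*Proof.* See Appendix G.

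## VIII. Limits on Further Speedup

The near-linear case of Theorem 2 restricts both sizes and qualities. If either restriction is removed, the problem contains max-plus convolution, already for the dyadic structure $G4B3$. In that structure, three B-frames lie between consecutive I-frames. The middle one is predicted from the two I-frames, and each of the others from its two neighbors.

**Theorem 4.** Consider $G4B3$ videos with equally spaced deadlines and polynomially bounded integer inputs, subject to one of the following restrictions:

- (a) $P+\widehat T=O(N)$;
- (b) all qualities lie in $\{0,1\}$.

Let $\gamma\ge1$. If the delay profile of either class can be computed in $\tilde O(N^\gamma)$ time, then polynomially bounded integer arrays of length $m$ can be convolved in $\tilde O(m^\gamma)$ time.

If $z^*(0)$ alone can be computed in that time, then for such arrays $a,b,c$, indexed by $0,\dots,m$, one can test in $\tilde O(m^\gamma)$ time whether $a_i+b_j\le c_{i+j}$ whenever $i+j\le m$.

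*Proof.* See Appendix H.

Thus, for the delay profile, the exponent in Theorem 2(b) and (c) can be lowered only by improving max-plus convolution itself. The test in the second statement is the problem MaxConv UpperBound of [11].

## IX. Conclusion and Discussion

Optimal frame transmission has been extended to all acyclic structures, with a cost controlled by the conflict graph. This covers the joint optimization of a fixed number of layers. For local structures of bounded GOP size, the quadratic cost falls to near-linear when $P+\widehat T=O(N)$ and the qualities are bounded integers. Either numerical condition alone gives a truly subquadratic cost for polynomially bounded integer inputs.

When both the total size and the qualities are unrestricted, we do not improve on $O(N\widehat T)$ for the quasi-SIO class. Our bounds are asymptotic and have not been tested on video traces. The constants in Theorem 2 grow exponentially with the GOP size. The algorithms behind Fact 2 may also be impractical, although Theorem 1 and Theorem 2(a) do not use them.

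## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $A$ be the successful set and let $l\in A$. Since deadlines are nondecreasing, all of $\overline{A_{\le l}}$ has arrived by $d_l$. This gives (1).

Conversely, $x\preceq y$ implies $e(x)\le e(y)$, so the canonical sequence sends ancestors first. The frames with $e(x)\le l$ form a prefix of the sequence, and this prefix is exactly $\overline{A_{\le l}}$. For $l\in A$, it is complete by $d_l$, by (1). ∎

*Lemma 2.* 1) The descendants of a non-I-frame lie in its subtree. Two irrelevant non-I-frames lie in different GOPs or in the subtrees of distinct siblings. Their spans are therefore disjoint.

The span of $I_{i+1}$ lies in $V_i\cup V_{i+1}$, and $I_{i+1}\preceq y$ for all $y\in V_{i+1}$. Hence every conflict joins a frame of some $V_i$ to $I_{i+1}$. Each frame has at most one later neighbor, so the conflict graph is a forest.

2) The frames $y\succeq(v,\lambda)$ project exactly onto the pictures $w\succeq v$ of $G_0$. Thus the members of a clique project to pictures live at a common index $\rho$ of $G_0$, say $\rho\in V_i$. Members in the same layer project to irrelevant pictures.

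By the proof of part 1, the pictures live at $\rho$ lie on one root-to-leaf path of $V_i$, apart from possibly $I_{i+1}$. Each layer therefore contributes at most two members, in at most $2(\eta+1)$ ways. There are at most $N$ choices of $\rho$.

3) Every frame live at $\rho\in V_i$ lies in $V_{i-1}\cup V_i\cup V_{i+1}$. Hence $|\mathcal L_\rho|\le3g$. ∎

## Appendix B: Proof of Lemma 3 and Theorem 1

*Lemma 3.* 1) Let $z$ anchor $(\rho,S)$. The set $S^+=S\cup\{z\}$ is closed under ancestors and lies in $\mathcal L_\rho$. Let $F$ consist of its members that have no proper descendant in $S^+$. Then $F$ is a nonempty clique and $S^+=\overline F$.

Every $x\in F$ has $\mathrm{lo}(x)\le\rho$. Some $x\in F$ satisfies $z\preceq x$, and so has $\mathrm{lo}(x)\ge\rho$. Thus $\rho=\max_{x\in F}\mathrm{lo}(x)$. If $z\notin S$, then $z\in F$, because $S$ is closed under ancestors. So $S$ is either $\overline F$ or $\overline F$ with one member of $F$ removed. Each clique accounts for at most $\omega+1$ states.

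The frames that can be sent from a state are live at $\rho$. They are pairwise irrelevant, since they lie outside $S$ while their proper ancestors lie in $S$. Hence there are at most $\omega$ of them.

2) A frame that has been sent stays in $S$ until $\rho$ passes its span. After that it is never live again, so it is not sent twice. Its parents were in $S$ when it was sent. By induction, all its ancestors were sent earlier.

3) Let $x_1,\dots,x_m$ be a canonical sequence. Put $S_k=\{x_1,\dots,x_k\}$ and $\rho_k=\max\{1,\mathrm{lo}(x_1),\dots,\mathrm{lo}(x_k)\}$. We show by induction that some path sends $x_1,\dots,x_k$ and ends at $(\rho_k,S_k\cap\mathcal L_{\rho_k})$. The case $k=0$ is the initial state.

For $i\le k$, we have $\mathrm{lo}(x_i)\le e(x_i)\le e(x_k)\le\mathrm{hi}(x_k)$. So $x_k$ is live at $\rho_k$. Its parents lie in $S_{k-1}$, and are therefore live throughout $[\rho_{k-1},\rho_k]$.

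If $\rho_k>\rho_{k-1}$, then $\rho_k=\mathrm{lo}(x_k)$ is a candidate in every advance until it is reached. Repeated advances thus stop exactly at $\rho_k$. All spans of $S_{k-1}$ begin by $\rho_{k-1}$, so the set retained is $S_{k-1}\cap\mathcal L_{\rho_k}$. If $\rho_k=\rho_{k-1}$, no advance is needed. In both cases $x_k$ can now be sent. ∎

*Theorem 1.* By Lemma 3(2), the value that (2) assigns to a path is the reward of the sequence it sends. By Lemmas 1 and 3(3), some path is optimal. Hence $z^*(t)=f((1,\emptyset),t)$.

Compute the spans in $O(|G|)$ time, in reverse topological order. Generate the reachable states by search, storing them as bit strings in a trie. One scan of $G$ finds the arcs leaving a state, and each endpoint is looked up in $O(N)$ time.

There are $O(\omega^2K)$ states and arcs. The construction therefore costs $O(\omega^2K|G|)$, and evaluating (2) costs $O(\omega^2K(\widehat T+1))$. Following maximizing arcs gives the schedule. ∎

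## Appendix C: Proof of Lemmas 4 and 5

Let $i<j$, $A\subseteq V_{ij}$, $s\subseteq B_i$, $s'\subseteq B_j$ and $Z\subseteq\overline{V_{jn}}$. We claim that

$$p\big((\overline A\cup Z)\setminus s\big)\le c(A;s,s')+p(Z\setminus s'),\tag{7}$$

with equality when $s'=\overline A\cap B_j$.

Every frame counted on the left is counted on the right, which gives the inequality. For equality, note that $\overline A\cap Z\subseteq B_j$, so $Z\setminus s'=Z\setminus\overline A$. Locality also gives $Z\cap s=\emptyset$. The two sets counted on the right then partition the set counted on the left.

*Lemma 4.* Suppose that $A$ is feasible from $(s,t)$ and that $A'\subseteq V_{jn}$ is feasible from $(s',t+c(A;s,s'))$. Applying (7) with $Z=\overline{A'_{\le l}}$ for each $l\in A'$ shows that $A\cup A'$ is feasible from $(s,t)$. This proves "$\ge$" in (4).

For "$\le$", split an optimal set into $A\subseteq V_{ij}$ and $A'\subseteq V_{jn}$. Put $s'=\overline A\cap B_j$ and $t'=t+c(A;s,s')$. Equality in (7) shows that $A'$ is feasible from $(s',t')$. Also $t'\le T_j$, because $t'=t$ if $A$ is empty and $t'\le d_{\max A}$ otherwise.

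For (5), apply (7) to the block $(i,m)$, with $A_1\subseteq V_{im}$, $A_2\subseteq V_{mj}$ and $Z=\overline{A_2}\cup s''$. It gives

$$c(A_1\cup A_2;s,s'')=\min_{s'\subseteq B_m}\big\{c(A_1;s,s')+c(A_2;s',s'')\big\}.$$

This proves "$\ge$" in (5). For "$\le$", note that $u\le P_{ij}\le P_{im}+P_{mj}$. Two costs with sum at most $u$ can therefore be raised to admissible arguments with sum exactly $u$. ∎

*Lemma 5.* Since $h_j$ is nonincreasing, the right side of (6) equals the maximum in (4) with the feasibility requirement removed. Take any maximizer $(A,s')$ of this relaxed problem, and put $t'=t+c(A;s,s')$. It suffices to show $t'\le T_i$, since then $A$ is feasible.

Under the first safety condition, $t'\le t+P_{ij}\le T_i$. Under the second, $t'>T_i$ would imply, by (3),

$$q(A)+h_j(s',t')\le(j-i)Q+h_j(\emptyset,T_i)+Q<h_j(\emptyset,t).$$

The choice $A=s'=\emptyset$ would then be better, a contradiction. ∎

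## Appendix D: Proof of Lemma 6

We treat both kinds of function together. The function $h_n$ is constant, so it may be set aside.

Let $U$ be a nonempty union of consecutive GOPs. Give all frames sizes $p'\ge0$, and give the frames of $U$ nondecreasing deadlines $d'$. For integers $t\le\min_Ud'$, possibly negative, let $\phi(t)$ be the largest quality of a set $A\subseteq U$ that satisfies (1) with these data.

The function $h_i(s,\cdot)$ has this form, with $U=V_{in}$ and the sizes in $s$ set to zero. Also $k_{ij}(s,s',u)=\phi(p(s')-u)$, with $U=V_{ij}$, $d'=0$, and the sizes in $s\cup s'$ set to zero.

*First step: an exchange inequality.* For $t_1\le t_2\le\min_Ud'$ and integers $0\le\delta\le t_2-t_1$, we show that

$$\phi(t_1+\delta)+\phi(t_2-\delta)\ge\phi(t_1)+\phi(t_2)-4Q.\tag{8}$$

Let $A$ be optimal from $t_1$, and let $A'$ be optimal from $t_2$. Put $w(l)=p'(\overline{A_{\le l}})$ and $w'(l)=p'(\overline{A'_{\le l}})$. Both vanish before $U$. Since the deadlines are nondecreasing and at least $t_2$,

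$$t_1+w(l)\le d'_l\quad\text{and}\quad t_2+w'(l)\le d'_l\qquad\text{for every }l\in U.\tag{9}$$

Suppose that $w(l)-w'(l)\le\delta$ throughout $U$. Then (9) shows that $A$ is feasible from $t_2-\delta$. The set $A'$ is feasible from $t_1+\delta\le t_2$, and (8) follows.

Otherwise, let $x$ be the first frame with $w(x)-w'(x)>\delta$. Say $x\in V_m$, and let $R$ be the part of $U$ after $V_{m+1}$. Exchange the tails of the two solutions:

$$E=A'_{\le x}\cup(A\cap R),\qquad F=A_{\le x-1}\cup(A'\cap R).$$

We check that $E$ is feasible from $t_1+\delta$ and that $F$ is feasible from $t_2-\delta$. For members $l\le x$ of $E$, this follows from $t_1+\delta\le t_2$. For members $l<x$ of $F$, it follows from $w(l)\le w'(l)+\delta$ and (9).

By locality, the closures of $R$ and of $V_1\cup\dots\cup V_m$ are disjoint. Hence, for $l\in R$,

$$p'(\overline{E_{\le l}})\le w'(x)+w(l)-w(x)\le w(l)-\delta,$$

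$$p'(\overline{F_{\le l}})\le w(x-1)+w'(l)-w'(x-1)\le w'(l)+\delta.$$

Together with (9), these prove feasibility. The exchange discards, from each of $A$ and $A'$, only frames of $V_m\cup V_{m+1}$. Thus $q(E)+q(F)\ge q(A)+q(A')-4Q$, which proves (8).

*Second step: near-concavity.* Let $\bar\phi$ be the least concave majorant of $\phi$ on the finite interval in question. Suppose that $\phi(t)<\bar\phi(t)$. Then $t$ lies between two points $t_1<t_2$ at which the functions agree and between which $\bar\phi$ is affine. With $t'=t_1+t_2-t$, inequality (8) gives

$$\phi(t)+\phi(t')\ge\bar\phi(t)+\bar\phi(t')-4Q.$$

Since $\phi(t')\le\bar\phi(t')$, we obtain $\phi(t)\ge\bar\phi(t)-4Q$. ∎

## Appendix E: Proof of Lemma 7 and Theorem 2

*Lemma 7.* Since $a'$ is unsafe, $a'>T_i-P_{ij}$. This gives the first claim.

For the second, (3) and monotonicity give $h_r(s,t)\ge h_j(\emptyset,t)\ge y_j$. In the other direction,

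$$\begin{aligned}h_r(s,t)&\le(j-i+1)Q+h_j(\emptyset,a')\\&\le2(j-i+1)Q+h_j(\emptyset,T_i)\\&\le2(j-i+1)Q+y_i.\end{aligned}$$

The first line uses (4), (3) and monotonicity. The second uses that $a'$ is unsafe, and the third uses (3).

The blocks at one depth are disjoint. The sequence $T_i$ is nondecreasing within $[0,\widehat T]$, and $y_i$ is nonincreasing within $[0,nQ]$. Their differences over these blocks therefore sum to at most $\widehat T$ and $nQ$, respectively. By locality, each frame lies in the closure of at most two of the blocks, so $\sum P_{ij}\le2P$. Finally, $\sum(j-i+1)\le2n$. ∎

*Theorem 2.* Algorithm 1 is correct by induction, using Lemmas 4 and 5.

For bounded $g$, there are $O(1)$ boundary sets and $O(1)$ subsets of each GOP. A nonleaf block thus requires $O(1)$ convolutions and linear scans, including those for its kernel. At a leaf, each term of (4) is a shifted copy of an input function, restricted to the initial interval of times from which $A$ is feasible. So a leaf requires $O(1)$ scans.

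Charge the work of a block to its parent $(i,j)$. By Lemma 7 and the definition of the kernels, the functions involved have $O(X_{ij})$ arguments, and their finite values lie in ranges of $O(Y_{ij})$ integers. At the root, the corresponding bounds are $O(P+\widehat T)$ and $O(nQ)$. There are $O(\log N)$ depths.

(a) Store each function as an array indexed by time. Restriction to an interval and reversal preserve near-concavity. By Lemma 6 and Fact 1, each convolution costs $\tilde O(QX_{ij})$. Summing by Lemma 7 gives the bound.

(b) Use Fact 2 instead. Arrays of length at least $N^{\alpha-1}$ have entries polynomial in their length, and $\sum X_{ij}^\alpha\le(\sum X_{ij})^\alpha$. Convolve shorter arrays directly. This costs $O((P+\widehat T)N^{\alpha-1})$ per depth, which is within the bound because $N\le P$.

(c) Store each function as a list of steps. Every scan, including the search for $a'$, then costs $O(Y_{ij})$. For a kernel $k$ and a stored part of a value function $h$, define

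$$\kappa(v)=\min\{u:k(u)\ge v\},\qquad\tau(v)=\max\{t:h(t)\ge v\}.$$

In each case, $v$ ranges over the integers between the smallest and largest stored values. For $t\ge a$, monotonicity gives

$$\max_u\{k(u)+h(t+u)\}\ge v\iff t\le\max_{v_1+v_2\ge v}\{\tau(v_2)-\kappa(v_1)\}.$$

Thus (6) reduces to convolutions of length $O(Y_{ij})$, followed by suffix maxima. Similarly, two kernels with inverses $\kappa_1,\kappa_2$ jointly reach quality $v$ at the least argument $\min_{v_1+v_2\ge v}\{\kappa_1(v_1)+\kappa_2(v_2)\}$. After negation, this evaluates (5) in the same way. Summing as in (b), with $N\le nQ=O(Nq_{\max})$, gives the bound.

*Recovering a schedule.* Keep all computed functions. Given a call and an output argument $(s,t)$, we find a set $A\subseteq V_{ij}$ feasible from $(s,t)$, and a pair $(s',t')$, such that

$$t'\ge t+c(A;s,s')\qquad\text{and}\qquad q(A)+h_j(s',t')=h_i(s,t).$$

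- At a leaf, enumerate (4).
- If $t\ge a'$, recurse into $(i,m)$ and continue from the returned pair into $(m,j)$. By (7), the union of the two sets has the required properties.
- If $t<a'$, scan (6) for a maximizer $(s',u)$ and put $t'=t+u$. Recover $A$ by scanning (5) recursively. It is feasible by the proof of Lemma 5.

Each block is visited once, so the time bounds are unchanged. The set returned at the root for $(\emptyset,0)$ is optimal, and we output its canonical sequence. ∎

## Appendix F: Proof of Lemmas 8 and 9

*Lemma 8.* Given a path, list the frames whose units it sends. After a switch in $V_i$ with $i<n$, the path must reach and send $I_{i+1}$. Move that frame forward in the list to the place of the switch.

A path that reaches a unit has sent all its forest ancestors, since bypassing an ancestor also bypasses the unit. A paid frame of $\mathcal D_i$ is also preceded by $I_{i+1}$. In the list, a non-I-frame of $V_i$ finishes at its clock value plus $\chi'p_{I_{i+1}}$, and an I-frame finishes no later than its clock value. Every paid frame is therefore successful.

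Conversely, let $A$ be feasible from $0$, and consider its canonical sequence. Suppose that $x\in\overline A$ precedes a non-I-frame $y\in\overline A$ in pre-order. Then either $x\preceq y$ or $\mathrm{hi}(x)<\mathrm{lo}(y)$. In both cases, $x$ precedes $y$ in the canonical sequence.

Now let $I_{i+1}\in\overline A$. If $e(I_{i+1})\in V_{i+1}$, this frame follows all selected frames of earlier GOPs. Otherwise $y=e(I_{i+1})$ lies in $\mathcal D_i$. Then $I_{i+1}$ precedes $y$ and follows all selected frames of GOPs before $V_i$. It also follows $I_i$, by $e(I_i)\le y$ and the tie rule.

So the canonical sequence is $\overline A$ in pre-order, except that some frames $I_{i+1}$ are moved to just before a non-I-frame of $V_i$. Take the path that sends $\overline A$, skips the other frames, and switches at these places. It pays for every member of $A$ that was not moved.

For a moved frame $I_{i+1}$, let $l$ be the last member of $A\cap V_i$. The clock after the last unit of $I_{i+1}$ is $p(\overline{A_{\le l}})\le d_l\le d_{I_{i+1}}$. This frame is paid too, so the total payment is at least $q(A)$. ∎

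*Lemma 9.* A path enters a segment either at its first position or at $\mathrm{nx}(u)$ for some $u$ before the segment. The parent of $\mathrm{nx}(u)$, if there is one, is an ancestor of $u$. In both cases the entry position has no parent in the segment, so it is at or before the portal. The portal has no proper ancestor in the segment, so no arc starting in the segment jumps over it.

No two arcs cross. Indeed, if $u<u'<\mathrm{nx}(u)$, then every arc from $u'$ ends at or before $\mathrm{nx}(u)$. The linked pairs therefore form a noncrossing graph on the ordered segments. Such a graph is outerplanar, and has fewer than twice as many edges as vertices. ∎

## Appendix G: Proof of Theorem 3

For each portal $\pi$, flag $\chi$ and clock value $0\le t<\pi$, we compute the best remaining payment $f(\pi,\chi,t)$. These clock values suffice, since no arc increases the clock by more than it increases the position. The value at position $P+1$ is zero.

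Process the portals from right to left. By Lemma 9, it suffices to maximize, for each linked pair, over the paths between its two portals that stay within its two segments. These paths lie in an acyclic graph with $O(b)$ arcs, and they increase the clock by at most $2b$.

Fix a linked pair. Divide the starting clock values into $O(P/b)$ windows $[t_0,t_0+b)$. Call a window *critical* if a threshold of the pair lies in $[t_0,t_0+3b)$.

There are $O(b)$ critical windows, since each threshold affects at most three. Handle each by direct dynamic programming over $O(b)$ arcs and $O(b)$ clock values. This costs $O(b^3)$ in total.

In any other window, whether an arc pays depends only on whether its threshold exceeds $t_0$. Only $O(b)$ different sets of paying arcs occur. For each such set and each pair of end flags, tabulate the best payment between the portals for every exact clock increase in $[0,2b]$. Each table costs $O(b^2)$, again giving $O(b^3)$ in total. A noncritical window then needs $O(1)$ convolutions of length $O(b)$ with the values at the later portal. Impossible entries are represented by a sufficiently large negative integer of polynomial size.

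Summing over all linked pairs gives

$$O\Big(\frac Pb\Big(b^3+\frac Pb\,b^\alpha\Big)\Big)=O\big(Pb^2+P^2b^{\alpha-2}\big).$$

Choose $b=\lceil P^{1/(4-\alpha)}\rceil$. All entries are then polynomial in $b$, as Fact 2 requires, and the total is $O(P^{1+2/(4-\alpha)})$.

To recover a best path, start from $(1,0)$. At each portal reached, repeat the direct dynamic program for its linked pairs at the current clock value. This adds $O((P/b)b^2)$ time. Lemma 8 turns the path into an optimal schedule. ∎

## Appendix H: Proof of Theorem 4

Take $r\in\{2,3\}$ integer arrays $a^{(1)},\dots,a^{(r)}$ indexed by $0,\dots,m$, with $m\ge1$. By subtracting constants, assume that each begins with zero. Let $M\ge1$ bound their absolute values, and put $\Lambda=40mM$. For $0\le k\le rm$, let

$$\mu(k)=\max_{k_1+\dots+k_r=k}\ \sum_{\nu=1}^r a^{(\nu)}_{k_\nu}.$$

For $r=2$, this is the convolution. For $r=3$, the required test amounts to comparing $\mu(m)$ with a known integer: use $a$, $b$ and $k\mapsto-c_{m-k}$ as the three arrays before normalization.

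*The structure.* For each array, create a run of $m+1$ GOPs with I-frames $J_0,\dots,J_m$. Call $J_1,\dots,J_m$ *heavy*. For $1\le j\le m$, *mark* the middle B-frame $x_j$ between $J_{j-1}$ and $J_j$. Concatenate the runs and end with one I-frame, so that $N=4r(m+1)+1$. Unless stated otherwise, frames have size 1 and quality 0.

The closure of $k$ marked frames contains at least $k$ heavy frames. It contains exactly $k$ if and only if the marked frames form a prefix of each run. We call such a set a *prefix set*.

We first impose a common budget on the size of the closure, and then realize that budget by equally spaced deadlines.

*Case (a).* Give heavy frames size 4. In run $\nu$, give $x_j$ quality $\Lambda+a^{(\nu)}_j-a^{(\nu)}_{j-1}$. The budget $5k+3$ admits every prefix set of $k$ marked frames, and no other set of $k$ or more. For $k\ge1$, a smaller set earns at most

$$(k-1)(\Lambda+2M)<k\Lambda-3M\le k\Lambda+\mu(k).$$

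The optimum under this budget is therefore $k\Lambda+\mu(k)$.

To realize a budget $C\le5rm+3$, set $d_l=C+l-1$. Give the last frame size $N-1$ and a quality greater than that of all other frames together. For a start time $t\le C$, every optimal set contains this frame, and we may assume that its other members are marked. The last frame is not an ancestor of any marked frame. Condition (1) then says exactly that the closure of the marked members has size at most $C-t$. Also $P+\widehat T=O(N)$.

*Case (b).* Give heavy frames size $\Lambda$. In run $\nu$, give $x_j$ quality 1 and size $\Lambda-4(a^{(\nu)}_j-a^{(\nu)}_{j-1})$. A prefix set with run lengths $k_\nu$ summing to $k$ has a closure of size

$$2k\Lambda-4\sum_\nu a^{(\nu)}_{k_\nu}+\epsilon,\qquad0\le\epsilon\le3.$$

Any other set of $k$ marked frames needs at least $(2k+1)\Lambda-8Mk>2k\Lambda+12M+3$. Hence the least budget that earns reward $k$ lies in

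$$[\,2k\Lambda-4\mu(k),\ 2k\Lambda-4\mu(k)+3\,],$$

and it determines $\mu(k)$. In particular, for an integer $\theta$, the budget $2k\Lambda-4\theta+3$ earns at least $k$ if and only if $\mu(k)\ge\theta$.

To realize a budget $C$, multiply all sizes by $N$ and set $d_l=NC+l-1$. The start time $Nt$ then corresponds to the budget $C-t$.

In both cases the construction takes $O(m)$ time and uses polynomially bounded integers. With $C$ large enough to cover all the budgets above, one delay profile gives every value $\mu(k)$. With a suitable single budget $C$, the value $z^*(0)$ decides the comparison for $\mu(m)$. ∎

## References

[1] S. Mehdian and B. Liang, "Optimal frame transmission for scalable video with hierarchical prediction structure," arXiv:1305.4999, 2013.

[2] H. Schwarz, D. Marpe, and T. Wiegand, "Overview of the scalable video coding extension of the H.264/AVC standard," *IEEE Trans. Circuits Syst. Video Technol.*, vol. 17, 2007.

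[3] E. L. Lawler and J. M. Moore, "A functional equation and its application to resource allocation and sequencing problems," *Management Science*, vol. 16, 1969.

[4] J. K. Lenstra and A. H. G. Rinnooy Kan, "Complexity results for scheduling chains on a single machine," *European J. Oper. Res.*, vol. 4, 1980.

[5] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Math. Oper. Res.*, vol. 8, 1983.

[6] R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon, and G. J. Woeginger, "Precedence-constrained scheduling problems parameterized by partial order width," arXiv:1605.00901, 2016.

[7] J. Nederlof and C. Swennenhuis, "Parameterized complexity of partial scheduling," arXiv:1912.03185, 2019.

[8] A. Munier Kordon, "A fixed-parameter algorithm for scheduling unit dependent tasks on parallel machines with time windows," *Discrete Appl. Math.*, vol. 290, 2021.

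[9] D. Hermelin, H. Molter, and D. Shabtay, "Minimizing the weighted number of tardy jobs via (max,+)-convolutions," arXiv:2202.06841, 2022.

[10] K. Jansen, B. Schumacher, and C. Wambsganz, "Compressing the Lawler-Moore dynamic program for weighted tardy jobs," arXiv:2610.41821, 2026.

[11] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, "On problems equivalent to (min,+)-convolution," arXiv:1702.07669, 2017.

[12] M. Bateni, M. Hajiaghayi, S. Seddighin, and C. Stein, "Fast algorithms for knapsack via convolution and prediction," in *Proc. STOC*, 2018.

[13] K. Bringmann and A. Cassis, "Faster 0-1-knapsack via near-convex min-plus-convolution," arXiv:2305.01593, 2023.

[14] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[15] H. Zhou, "Bounded knapsack in truly subquadratic time," arXiv:2611.15792, 2026.

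[16] Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, and Y. Zhu, "Fast stencil computations using fast Fourier transforms," in *Proc. SPAA*, 2021.

[17] P. A. Chou and Z. Miao, "Rate-distortion optimized streaming of packetized media," *IEEE Trans. Multimedia*, vol. 8, 2006.

[18] F. Fu and M. van der Schaar, "Structural solutions for cross-layer optimization of wireless multimedia transmission," arXiv:0905.4087, 2009.

[19] L. Toni, T. Maugey, and P. Frossard, "Optimized packet scheduling in multiview video navigation systems," arXiv:1412.0954, 2014.
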